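# Learning DNF from Short Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Mossel, O'Donnell and Servedio showed that $s$-term DNF formulas can be learned from a polynomially long random walk on $\{0,1\}^n$, and that $\Omega(ns/\log s)$ steps are necessary. We give an algorithm that almost meets this lower bound. For every fixed $\gamma>0$ it reaches error $\epsilon$ after $\tilde O(ns^{1+\gamma}/\epsilon)$ steps, and it runs in time $\mathrm{poly}(n,1/\epsilon)\cdot s^{O(\log\log s)}$. To our knowledge, every earlier algorithm that uses a number of examples nearly linear in $s$ takes time $s^{\Omega(\log s)}$, even if it may make membership queries.

# 1 Introduction

## 1.1 Motivation

In the Random Walk model a learner watches a point move on the hypercube, one random bit flip at a time, and is told the value of an unknown function at each position. The main theorem of Bshouty, Mossel, O'Donnell and Servedio [8] says that $s$-term DNF formulas can be learned in this model in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.

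A passive learner must wait for its data, so the length of the walk is a basic resource. The paper [8] leaves a wide gap here. Its lower bound is $\Omega(ns/\log s)$. Its algorithm searches for Fourier coefficients of size about $1/s$ by estimating sums of their squares, and one such estimate already uses on the order of $s^4$ pairs of examples. Even with membership queries, the best published polynomial time algorithm that we know of uses $\tilde O(s^4/\epsilon)$ examples [12].

About $s/\epsilon$ independent examples, and hence about $ns/\epsilon$ steps, suffice for a learner that searches through all short terms [21]. That search takes time $n^{O(\log(s/\epsilon))}$. We ask how much of it can be avoided while keeping the walk almost this short.

## 1.2 Our results: learning from short walks

We prove the following.

**Theorem 1** *Let $0<\gamma\le 1$. There is an algorithm that learns $s$-term DNF formulas on $n$ variables, to accuracy $\epsilon$ and confidence $1-\delta$, from a random walk of length*
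$$\frac{n\,s^{1+\gamma}}{\epsilon}\cdot\mathrm{polylog}(ns/\epsilon)\cdot\log(1/\delta).$$
*Its running time is $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))\cdot(\log(ns/\epsilon))^{O((\log s)/\gamma)}$. For fixed $\gamma$ this is at most*
$$\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\cdot s^{O(\log\log s)}.$$

For constant $\delta$ the length is optimal up to $s^\gamma$ and logarithmic factors (Claim 14). Taking $\gamma$ of order $1/\log\log s$ gives length $\tilde O(ns^{1+o(1)}/\epsilon)$ and time $\mathrm{poly}(n,1/\epsilon)\cdot s^{O((\log\log s)^2)}$. The table below omits logarithmic factors.

| | Examples | Time |
|---|---|---|
| Search over all short terms [21] | $ns/\epsilon$ | $n^{O(\log(s/\epsilon))}$ |
| Bshouty et al. [8] | polynomial, at least $s^4$ | polynomial |
| Feldman [12], with membership queries | $s^4/\epsilon$ | $ns^4/\epsilon$ |
| Theorem 1 | $ns^{1+\gamma}/\epsilon$ | $\mathrm{poly}(n,1/\epsilon)\,s^{O(\log\log s)}$ |
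| Lower bound for random walks | $ns/\epsilon$ | any |

The running time is polynomial whenever $s\le (n/\epsilon)^{O(1/\log\log(n/\epsilon))}$. In that range Theorem 1 strictly strengthens the theorem of [8]. For larger $s$ the shorter walk costs slightly superpolynomial time, and we do not know whether this is necessary.

Theorem 1 also yields an online predictor that makes $s^{1+\gamma}\,\mathrm{polylog}(nst)$ mistakes in $t$ steps of the walk (Corollary 13).

The proof uses no Fourier analysis. We cut short *windows* out of the walk and record which coordinates change the label in each. A window displays $k$ prescribed sensitive coordinates of a point with probability $\mathrm{polylog}^{-k}$, so an overhead of $s^\gamma$ lets us see many of them together. An isoperimetric inequality shows that the missing variables of a partly known term are sensitive on a set large enough for the walk to hit. It also shows that when this set is rare, many missing variables are sensitive at once. The expense of guessing the right window is then shared among all the variables it reveals.

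## 1.3 Previous Work

Bartlett, Fischer and Höffgen [4] introduced the model and learned two-term DNF in it. After [8], Roch [20] and Jackson and Wimmer [17] studied thresholds of parities and other walks. Arpe and Mossel [3] and Cornacchia, Mikulincer and Mossel [10] studied juntas. With membership queries, Jackson's algorithm [16] was made more economical in a line of work that includes [7, 12]. Gheorghiu [14] recently gave an agnostic query algorithm. None of these papers learns general DNF from a number of examples nearly linear in $s$.

We borrow several ideas.

- Listing candidate terms and covering greedily appears in [21, 11, 1]. Our version follows the weighted greedy algorithm for set cover [9].
- Reading a term from sensitive coordinates is classical for monotone DNF [2].
- Blanc, Lange, Qiao and Tan [5] learn decision trees with queries by branching over polylogarithmically many influential variables. Our $\log\log s$ exponent has a similar origin.
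- Waiting for a short prescribed pattern of updates is a technique from the learning of graphical models from dynamics [6, 13].
- The isoperimetric inequality is due to Paturi, Pudlák and Zane [19].

# 2 Preliminaries

We identify a function $g\colon\{0,1\}^n\to\{0,1\}$ with the set $g^{-1}(1)$ and write $\mu$ for the uniform measure. Logarithms are in base 2. A *term* $T$ is a set of literals on distinct variables, and $[T]$ is the subcube on which they all hold. A *subterm* is a subset $I\subseteq T$, so that $[I]\supseteq[T]$. The *width* of a DNF is the length of its longest term. The point $x^{i}$ is $x$ with coordinate $i$ flipped.

## 2.1 The learning model

The learner receives $\langle x_0,f(x_0)\rangle,\langle x_1,f(x_1)\rangle,\dots$. Here $x_0$ is uniform, and $x_{j+1}$ arises from $x_j$ by flipping a uniformly random coordinate. The target $f$ has a DNF with at most $s$ terms, and $s$ is known. With probability $1-\delta$ the learner must output $h$ with $\mu(f\triangle h)\le\epsilon$. We assume $n,s\ge2$ and $\epsilon,\delta\le1/2$.

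## 2.2 Sensitivity

Coordinate $i$ is *sensitive* for a set $A$ at $x$ if exactly one of $x,x^i$ lies in $A$. The next lemma is a restatement of an inequality from [19].

**Lemma 2** *Let $A\subseteq\{0,1\}^n$, let $I$ be a subterm of $T$, and let $r=|T\setminus I|$. Let $\sigma(x)$ be the number of variables of $T\setminus I$ that are sensitive for $A$ at $x$. Then*
$$\mathbf E_x\big[\mathbf 1_{A\cap[I]}(x)\,2^{\sigma(x)}\big]\ \ge\ 2^r\mu(A\cap[T]).$$

**Proof:** Every nonempty $A'\subseteq\{0,1\}^r$ satisfies $\sum_{x\in A'}2^{\sigma'(x)}\ge2^r$, where $\sigma'(x)$ counts the neighbors of $x$ outside $A'$. To see this by induction, split on the last coordinate. If $A'$ meets both halves, add the two inequalities. If it meets only one, each of its points has one additional outside neighbor.

Now partition $[I]$ into $r$-dimensional subcubes whose free variables are those of $T\setminus I$. Each contains exactly one point of $[T]$, so at least $|A\cap[T]|$ of them meet $A$. Sum the inequality over these subcubes. $\square$

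We also need the switching lemma. A *$p$-random restriction* leaves each variable free independently with probability $p$ and fixes the others uniformly at random.

**Theorem 3** (Håstad [15]; see [18, Section 4.4]) *Under a $p$-random restriction, a DNF of width at most $W$ has decision tree depth at least $d$ with probability at most $(5pW)^d$.*

## 2.3 Parameters

For a sufficiently large absolute constant $C$, put
$$b=\lceil\log 4s\rceil,\qquad w=\lceil\log(4s/\epsilon)\rceil,\qquad W=\lceil C\log(ns/\epsilon)\rceil,$$
$$\kappa=\Big\lceil\frac{\gamma b}{11\log W}\Big\rceil,\qquad \eta=\frac{\epsilon}{sW^2},\qquad M=\Big\lceil\frac{W^{11\kappa+3}}{\eta}\Big\rceil .$$
Then $1\le\kappa\le b\le w\le W/2$, and
$$2^b\le W^{11\kappa/\gamma},\qquad M=O(s^{1+\gamma}W^{16}/\epsilon).\tag{1}$$
We choose $C$ so that $W\ge1024$ and so that each of the finitely many fixed polynomials in $n,s,1/\epsilon,W$ in our union bounds is at most $2^{W/4}$. *With high probability* means with probability at least $1-2^{-W/2}$.

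Until the proof of Theorem 1 at the end of Section 6, we assume that $f$ has width at most $W$.

# 3 Windows in the Random Walk model

Let $\tau=W^{-4}$. A *window* is a random walk with a uniform starting point and a Poisson number of steps with mean $\tau n$. Equivalently, each coordinate flips according to an independent Poisson process of rate 1, for time $\tau$. The *change set* of a window with respect to $A$ consists of the coordinates whose flip, at some step, takes the walk into or out of $A$.

One walk supplies independent windows, through the updating simulation of [8]. Before each window the learner repeatedly tosses a coin. On heads it takes a step and marks the flipped coordinate. On tails it marks a uniformly random coordinate and stays put. Each toss thus rerandomizes the marked coordinate. Once all coordinates are marked, the current point is uniform and independent of the earlier windows. Each window therefore costs $O(n\log n)$ steps in expectation.

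Call $A$ *simple* if membership in $A$ is determined by the values of two DNFs of width at most $W$. Let $R$ contain each coordinate independently with probability $\tau$, and let $Q(y,R)$ be the subcube of points that agree with $y$ outside $R$. Call $y$ *fragile* for $A$ if
$$\Pr_R[\mathbf 1_A\text{ is not constant on }Q(y,R)]>\frac1{4W}.$$

**Lemma 4** *The points that are fragile for a simple set have measure at most $16W2^{-W}$.*

**Proof:** Let $R_0$ contain each coordinate with probability $p=1/(10W)$. Obtain $R$ by keeping each element of $R_0$ with probability $\tau/p=10W^{-3}$. Let $\beta(y)$ be the probability over $R_0$ that one of the two DNFs has decision tree depth at least $W$ on $Q(y,R_0)$. Theorem 3 gives $\mathbf E[\beta(y)]\le2\cdot2^{-W}$.

If both depths are less than $W$, the two paths followed by $y$ query fewer than $2W$ variables. The set $R$ meets these variables with probability at most $20/W^2\le1/(8W)$. If it misses them, $\mathbf 1_A$ is constant on $Q(y,R)$. So every fragile $y$ has $\beta(y)>1/(8W)$, and Markov's inequality finishes the proof. $\square$

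The next lemma takes the place of membership queries to the neighbors of a point.

**Lemma 5** *Let $A$ be simple, let $1\le k\le W/2$, and let $\mu(B)\ge2^{-W/2}$. For each $x\in B$ let $S(x)$ be a nonempty set of at most $k$ coordinates that are sensitive for $A$ at $x$. Each of the following events has probability at least $\mu(B)W^{-11k}$.*

*(a) For some $x\in B$, the window starts at $x$ and has change set $S(x)$.*

*(b) For some $x\in B$ and $i\in S(x)$, the window starts at $x^i$ and has change set $S(x)$.*

**Proof:** Remove from $B$ each point that is fragile or has a fragile neighbor. By Lemma 4 this removes measure at most $16(n+1)W2^{-W}\le\mu(B)/2$. Fix a remaining $x$ and write $S(x)=\{i_1,\dots,i_j\}$. Let $R'$ be the set of coordinates outside $S(x)$ that flip during the window. Consider three independent events.

1. The window starts at $x$. This has probability $2^{-n}$.
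2. The flips of coordinates in $S(x)$ are exactly $i_1,i_1,i_2,i_2,\dots,i_j,i_j$, in that order. This has probability $e^{-j\tau}\tau^{2j}/(2j)!\ge\frac12(\tau/W)^{2j}\ge\frac12W^{-10k}$.
3. The function $\mathbf 1_A$ is constant on each of $Q(x,R'),Q(x^{i_1},R'),\dots,Q(x^{i_j},R')$. Since $1-e^{-\tau}\le\tau$, we can couple $R'$ to be a subset of $R$. So this has probability at least $1-(j+1)/(4W)\ge\frac12$.

When all three occur, the walk stays in these $j+1$ subcubes. A flip outside $S(x)$ stays in the same subcube and preserves membership in $A$. A flip of $i\in S(x)$ moves between the subcubes of $x$ and $x^i$, and so changes membership. Hence the change set is $S(x)$. The events for different $x$ are disjoint, and their total probability is at least $\mu(B)W^{-10k}/8$. This proves (a).

For (b), start at $x^{i_1}$ and omit the first flip of $i_1$. The probability of the second event only increases. The events are still disjoint, because $x$ is recovered from the starting point by flipping the first coordinate that changes membership in $A$. $\square$

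# 4 Learning via good terms

Our hypothesis $h$ is a DNF of width at most $w$, initially empty. For a term $I$ define
$$\mathrm{cost}(I)=\mu([I]\setminus f)+\eta,\qquad \mathrm{gain}(I)=\mu([I]\setminus h)+\eta .$$
The cost charges a term both for its false positives and for its place in the hypothesis.

With high probability, $M$ independent uniform examples estimate the costs of all terms of length at most $w$ within a factor of 2. Indeed, there are at most $(2n+1)^w\le2^{W^2}$ such terms, and by Chernoff bounds each estimate fails with probability at most $2e^{-M\eta/8}\le 2e^{-W^3/8}$. The same holds for gains when $h$ is fixed. Gains require no labels.

**Definition 6** *A term $I$ of length at most $w$ is* $u$-good *for $h$ if $\mathrm{gain}(I)/\mathrm{cost}(I)\ge\lambda/4$, where $\lambda=u/(s\eta)$.*

The *covering algorithm* has one stage for each $u=\frac12,\frac14,\dots$, ending with the value in $(\epsilon/4,\epsilon/2]$. There are at most $w$ stages. In each round of a stage the algorithm obtains a list of terms of length at most $w$. If some listed term has an estimated ratio of gain to cost of at least $\lambda/16$, one such term is added to $h$. Otherwise the stage ends.

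**Proposition 7** *Suppose that all estimates are correct within a factor of 2. Suppose also that, in each stage $u$ that begins with $\mu(f\setminus h)\le2u$, the list contains a $u$-good term in every round with $\mu(f\setminus h)>u$. Then each stage adds at most $256s$ terms, and the final hypothesis has error at most $3\epsilon/4$.*

**Proof:** A $u$-good term passes the test. A term that passes has true ratio at least $\lambda/64$, and $\lambda>W^2/4\ge128$. Adding such a term reduces $\mu(f\setminus h)$ by at least
$$\mathrm{gain}(I)-\mathrm{cost}(I)\ \ge\ \frac{\lambda}{128}\,\mathrm{cost}(I).$$
So if the stage begins with $\mu(f\setminus h)\le2u$, the terms it adds have total cost at most $256u/\lambda=256s\eta$. Each costs at least $\eta$, so there are at most $256s$ of them. The stage cannot end while $\mu(f\setminus h)>u$.

By induction every stage begins with $\mu(f\setminus h)\le 2u$. At the end $\mu(f\setminus h)\le\epsilon/2$ and $\mu(h\setminus f)\le256ws\eta\le\epsilon/4$. $\square$

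It remains to produce the lists. We cannot afford new examples in each round, since that would multiply the length of the walk by $s$. We will draw them only at the outset and once per stage.

# 5 Good terms via seeds

**Definition 8** *A* seed *of a term $T$ is a subterm $I\subseteq T$ with $|T\setminus I|\le b$.*

In this section we grow a seed into a good term. The result need not be $T$ itself, since some literals of $T$ may matter too rarely for the walk to detect them.

We use two sequences of $M$ independent windows. The *$f$-windows* are drawn from the walk once, at the start of the algorithm. The *$h$-windows* are simulated afresh in each round, which needs no examples. For $g\in\{f,h\}$, change sets of $g$-windows are taken with respect to $g$.

Let $\Lambda=\lceil W^{24/\gamma}\rceil$. Given a term $I$, list in order the $g$-windows that start in $[I]\setminus g$. Say that *$g$ proposes $V$ at $I$* if $V$ is nonempty, contains no variable of $I$, and is the change set of one of the first $\Lambda^{|V|}$ windows on this list. Thus $g$ proposes at most $\Lambda^k$ sets of size $k$.

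**Lemma 9** *Let $T$ be a term of $f$, let $I$ be a seed of $T$, and let $r=|T\setminus I|$. Suppose that one of the following holds.*

*(i) $g=f$ and $\mu([I]\setminus f)>2^r\eta$.*

*(ii) $g=h$, $\mu([T]\setminus h)\ge\eta$, and $\mu([I]\setminus h)<2^{r-1}\mu([T]\setminus h)$.*

*Then, with probability at least $1-2e^{-W}$, $g$ proposes at $I$ a set consisting of variables of $T\setminus I$.*

**Proof:** Let $z=\mu([I]\setminus g)$. Take $A=f$ in case (i), and let $A$ be the complement of $h$ in case (ii). Let $B_k$ be the set of points of $A\cap[I]$ at which exactly $k$ variables of $T\setminus I$ are sensitive. By Lemma 2,
$$\sum_{k=1}^r2^k\mu(B_k)\ \ge\ 2^r\mu(A\cap[T])-\mu(A\cap[I]).$$
In case (i) we have $[T]\subseteq A$, so the right side equals $z$, which exceeds $2^r\eta$. In case (ii) the right side is $2^r\mu([T]\setminus h)-z$, which exceeds $2^{r-1}\mu([T]\setminus h)$. In both cases it is at least $\max\{z,2^{r-1}\eta\}$. Hence some $k$ with $1\le k\le r$ satisfies
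$$\mu(B_k)\ \ge\ \frac1W\max\{2^{-k}z,\ \eta/2\}.\tag{2}$$

Let $k'=\min\{k,\kappa\}$. Call a window a *hit* if it starts in $[I]\setminus g$ and its change set consists of exactly $k'$ variables of $T\setminus I$. For $x\in B_k$, let $S(x)$ be any $k'$ of the variables of $T\setminus I$ that are sensitive at $x$. Apply Lemma 5(b) in case (i) and Lemma 5(a) in case (ii). In each case the starting point lies in $[I]\setminus g$. So a window is a hit with probability $p\ge\mu(B_k)W^{-11k'}$.

The second bound in (2) gives $Mp\ge W$. For the first bound, note that $2^k\le W^{11k'/\gamma}$. This is clear if $k'=k$, and it follows from (1) and $k\le b$ if $k'=\kappa$. Therefore
$$p/z\ \ge\ 2^{-k}W^{-12k'}\ \ge\ W^{-23k'/\gamma}\ \ge\ W/\Lambda^{k'}.$$

Extend the $g$-windows to an infinite independent sequence and consider the first hit. Except with probability $e^{-W}$, it is among the first $M$ windows. Except with probability $e^{-W}$, it is among the first $\Lambda^{k'}$ windows that start in $[I]\setminus g$. When both hold, its change set is proposed. $\square$

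An *extension* of $I$ adds literals, with arbitrary signs, on all the variables of a set that $f$ or $h$ proposes at $I$. Let $\mathcal E(I_0)$ be the set of terms of length at most $w$ that can be reached from $I_0$ by zero or more extensions, adding at most $b$ literals in all.

**Theorem 10** *The set $\mathcal E(I_0)$ has size $W^{O(b/\gamma)}$ and can be listed in time $\mathrm{poly}(n,s,1/\epsilon)\,W^{O(b/\gamma)}$. Suppose that the conclusion of Lemma 9 holds in all its instances with $|T|\le w$. If $T$ is a term of $f$ with $\mu([T]\setminus h)\ge u/s$, where $u>\epsilon/4$, and $I_0$ is a seed of $T$, then $\mathcal E(I_0)$ contains a $u$-good term.*

**Proof:** A term has at most $2(2\Lambda)^k\le(4\Lambda)^k$ extensions that add $k$ literals. An integer $j$ is an ordered sum of positive integers in at most $2^j$ ways. So there are at most $\sum_{j\le b}(8\Lambda)^j=W^{O(b/\gamma)}$ sequences of extensions. The proposals at a term are found by one scan of the windows.

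For the second assertion, note that $|T|\le w$ and $u/s\ge\eta$. Start with $I=I_0$. While (i) or (ii) holds, replace $I$ by an extension that is again a subterm of $T$. Each step lengthens $I$, so the process stops. At that point, with $r=|T\setminus I|$,
$$\mathrm{cost}(I)\le2^r\eta+\eta\le2^{r+1}\eta,\qquad\mathrm{gain}(I)\ge2^{r-1}u/s.$$
The ratio is at least $u/(4s\eta)$, so $I$ is $u$-good. $\square$

# 6 Finding seeds via Random Walks

A term of length at most $b$ has the empty term as a seed. When $\epsilon$ is small, much longer terms matter. Growing these by extensions alone would take time superpolynomial in $1/\epsilon$. We instead find $O(\log s)$ literals of such a term, after which almost all its other literals can be recognized by their bias.

**Theorem 11** *Let $\epsilon/4<u\le 1/2$, and let $h$ be a known DNF of width at most $w$ with $\mu(f\setminus h)\le2u$. From at most $M$ fresh windows one can compute a list of terms in time $\mathrm{poly}(n,s,1/\epsilon)\,W^{O(b/\gamma)}$. With high probability the list contains a seed of every term $T$ of $f$ with $\mu([T]\setminus h)\ge u/s$.*

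**Proof:** Let $P=f\setminus h$. This set is simple, and the learner can tell which examples belong to it. Put $M_u=\lceil(s/u)W^{11\kappa+2}\rceil\le M$ and $K=8sW^{11\kappa+2}$. Draw $M_u$ windows and keep those that start in $P$, stopping if $K$ have been kept. The expected number that start in $P$ is at most $2uM_u\le K/2$, so none is lost except with probability $e^{-W}$. Change sets are now taken with respect to $P$.

*The list.* Let $q=\lceil7b/\kappa\rceil$. Consider every choice of at most $q$ kept windows whose change sets have size at most $\kappa$. For each choice, consider every term $I$ whose set of variables is the union of these change sets. If some kept window starts in $[I]$, let $L(I)$ be the set of literals satisfied by at least $85\%$ of the kept starting points in $[I]$. If $|L(I)|\le4w$, output all subsets of $L(I)$.

By (1) we have $K+1\le W^{25\kappa/\gamma}$. Also $\kappa q\le8b$. So the number of terms output is at most
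$$(K+1)^q\,2^{\kappa q}\,2^{4w}=2^{4w}\,W^{O(b/\gamma)},$$
and the time bound follows.

*Likely literals.* Fix a term $T$ of $f$ with $\mu(P\cap[T])\ge u/s$. Then $|T|\le w$. For a subterm $I$, call a literal *likely* if it holds on at least $90\%$ of $P\cap[I]$. Call $I$ *finished* if all but at most $b$ literals of $T$ are likely for $I$.

The expected number of windows that start in $P\cap[I]$ is at least $W^{13}$. By Chernoff bounds, except with probability $e^{-W}$, the frequency of every literal among their starting points is within $0.05$ of its frequency on $P\cap[I]$. Then $L(I)$ contains all likely literals, and each member of $L(I)$ holds on at least $80\%$ of $P\cap[I]$.

Since $\mu(P\cap[I])\ge2^{-w}$, a uniform point of $P\cap[I]$ has entropy at least $n-w$. Each variable occurring in $L(I)$ has entropy less than $3/4$. Subadditivity of entropy gives $|L(I)|\le4w$. Hence, if the algorithm considers a finished subterm $I$, it outputs $T\cap L(I)$, which is a seed of $T$.

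*Many points have almost all variables of $T$ sensitive.* Let $B$ be the set of points of $P$ at which more than $|T|-b$ variables of $T$ are sensitive for $P$. Lemma 2, applied with the empty subterm, gives
$$2^{|T|}\mu(B)+2^{|T|-b}\cdot2u\ \ge\ 2^{|T|}u/s.$$
As $2^b\ge4s$, we obtain $\mu(B)\ge u/(2s)$.

*Reaching a finished subterm.* For an unfinished subterm $I$ and a point $x\in B$, define $S_I(x)$ as follows. Starting from $I$, repeatedly add a literal of $T$ that is not likely for the current subterm and whose variable is sensitive at $x$. Stop when the subterm is finished or $\kappa$ literals have been added. Let $S_I(x)$ be the set of added variables.

A suitable literal exists at every step, because more than $b$ literals of $T$ are not likely and fewer than $b$ variables of $T$ are insensitive at $x$. It is a new literal, because those of the current subterm are likely.

By Lemma 5(a), a window starts at some $x\in B$ and has change set $S_I(x)$ with probability at least $W^{-11\kappa}u/(2s)$. So one of our $M_u$ windows does, except with probability $e^{-W}$. There are at most $s2^w$ pairs $(T,I)$. With high probability, then, such a window is kept for every unfinished pair, and the frequency estimates are accurate for every pair.

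Now start with the empty subterm. While $I$ is unfinished, take such a window and add to $I$ the literals of $T$ on its change set. In the order used to define $S_I(x)$, each added literal multiplies $\mu(P\cap[I])$ by less than $0.9$. This measure starts at no more than $2u$ and never falls below $u/s$. So at most $\log(2s)/\log(10/9)\le7b$ literals are added. Every window but the last adds $\kappa$ literals, so at most $q$ windows are used. The finished subterm that results is therefore considered by the algorithm. $\square$

**Proof of Theorem 1:** First let $f$ have width at most $W$. Draw the $f$-windows and run the covering algorithm. At the start of each stage apply Theorem 11. In each round use the union of the sets $\mathcal E(I_0)$, over all $I_0$ output at the start of the stage, as the list. Estimate costs from the starting points of the $f$-windows, and gains from those of the current $h$-windows.

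The $f$-windows are reused, but we ask only two things of them: accurate costs for all terms of length at most $w$, and the conclusion of Lemma 9(i) for at most $s2^w$ pairs $(T,I)$. Neither involves $h$, and both hold with high probability. All other windows are drawn after the relevant $h$ has been fixed. So all the events we need hold throughout the first $w(256s+1)$ rounds, except with probability $0.01$.

Consider a round of stage $u$ in which $\mu(f\setminus h)>u$. Some term $T$ of $f$ has $\mu([T]\setminus h)\ge u/s$. Since $h$ only grows, this was also true at the start of the stage, so Theorem 11 supplied a seed of $T$. By Theorem 10 the list contains a $u$-good term. Proposition 7 now shows that the algorithm ends within the stated number of rounds, with error at most $3\epsilon/4$.

We draw at most $(w+1)M$ windows. By (1), the expected length of the walk is $ns^{1+\gamma}W^{O(1)}/\epsilon$. We halt and output the current $h$ if the length exceeds 100 times this bound, or if the bound on rounds is exceeded. This adds at most $0.01$ to the failure probability.

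For general $f$, let $f'$ be $f$ without its terms of length greater than $W$. Then $\mu(f\setminus f')\le s2^{-W}\le\epsilon/4$. We use only labels inside windows, and every point of a window is uniform. So the probability that we use a label on which $f$ and $f'$ differ is at most $(w+1)M(1+\tau n)s2^{-W}\le0.01$. Thus with probability at least $0.97$ the error is at most $\epsilon$.

Confidence $1-\delta$ follows in the standard way. Make $O(\log(1/\delta))$ runs with accuracy $\epsilon/4$, and return the hypothesis that does best on $O(\log(1/\delta)/\epsilon)$ further independent examples.

By Theorems 10 and 11, one run takes time $\mathrm{poly}(n,s,1/\epsilon)\,W^{O(b/\gamma)}$, which gives the first time bound. Now fix $\gamma$. If $W\le b^2$, then $W^{O(b)}=s^{O(\log\log s)}$. Otherwise $W^{O(b)}\le2^{O(\sqrt W\log W)}=O(2^W)$, which is polynomial in $ns/\epsilon$. This gives the second bound. $\square$

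# 7 Discussion

## 7.1 Online prediction

In the online setting of [4], the learner predicts each label of the walk before it is revealed. The walk length in Theorem 1 is linear in $1/\epsilon$ up to logarithmic factors. As a result, the number of mistakes grows only polylogarithmically with time. We prove the following in Appendix A.

**Corollary 13** *Fix $\gamma>0$. Given $t$, one can predict the labels of an $s$-term DNF along $t$ steps of the random walk with $s^{1+\gamma}\,\mathrm{polylog}(nst)$ mistakes in expectation, in total time $\mathrm{poly}(n,t)\cdot s^{O(\log\log s)}$.*

## 7.2 Lower bounds on the length of the walk

The lower bound argument of [8] extends to small $\epsilon$. We give the details in Appendix B.

**Claim 14** *Let $\epsilon\le1/64$ and $n\ge\log(s/\epsilon)$. Learning $s$-term DNF to accuracy $\epsilon$ with confidence $0.9$ requires a walk of length $\Omega\big(ns/(\epsilon\log(s/\epsilon))\big)$, regardless of running time.*

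## 7.3 Questions for further work

The main question is whether a walk of length $\tilde O(ns^{1+\gamma}/\epsilon)$ permits polynomial running time for all $s$. Our superpolynomial factor has two sources. An extension by a single literal has polylogarithmically many choices, and we can afford to see only $\kappa$ variables in one window. One can also ask whether the factor $s^\gamma$ can be removed at the same running time, and whether the time per prediction in Corollary 13 can be made independent of $t$.

# A Proof of Corollary 13

We may assume $\gamma\le1$ and $t\ge2$. Given a hypothesis $h$, predict $f(x_j)$ to be $f(x_{j-1})\oplus h(x_{j-1})\oplus h(x_j)$. With $E=f\triangle h$, this prediction is wrong exactly when step $j$ enters or leaves $E$.

For $2^a<j\le2^{a+1}$, use the hypothesis that Theorem 1 computes from the first $2^{a-1}$ steps, with $\delta=1/t$ and accuracy $\epsilon_a=D/2^a$. Here $D=ns^{1+\gamma}\,\mathrm{polylog}(nst)$ is large enough for this many steps to suffice, and $D\ge2n\ln n$. As long as $\epsilon_a>1/2$, use the empty DNF instead. In either case $\mu(E)\le2\epsilon_a$, except with probability $1/t$. These exceptions contribute $O(1)$ mistakes in expectation.

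In this appendix let $W=\lceil C\log(nst)\rceil$. Except with probability $1/t$, the walk meets no term of $f$ longer than $W$, so we may delete such terms. All our hypotheses have width at most $W$, so $E$ is simple. A point with more than $W^4=1/\tau$ sensitive coordinates is fragile. By Lemma 4, a step from a uniform point therefore enters or leaves $E$ with probability at most
$$2\big(W^4\mu(E)/n+16W2^{-W}\big).$$

When $h$ has been learned, $k\ge2^{a-1}\ge2n\ln n$ steps separate the training data from $x_{j-1}$. The eigenvalues of the walk are $1-2i/n$, with multiplicity $\binom ni$. So, given the data, $x_{j-1}$ takes each value with probability at most
$$2^{-n}\sum_{i=0}^n\binom ni\Big|1-\frac{2i}n\Big|^k\ \le\ 2^{-n}\cdot2(1+e^{-2k/n})^n\ \le\ 3\cdot2^{-n}.$$
When the empty DNF is used there is no conditioning, and $x_{j-1}$ is uniform. Each value of $a$ thus contributes $O(2^a\epsilon_aW^4/n+1)=O(DW^4/n)$ expected mistakes. There are $O(\log t)$ values of $a$. The time bound follows from Theorem 1, since $1/\epsilon_a\le t$. $\square$

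# B Proof of Claim 14

Let $d=\lfloor\log(s/(16\epsilon))\rfloor$. Then $2\le d\le n$ and $2^d\ge s$. Fix $s$ distinct assignments to the first $d$ variables. Form $f$ by including each of the corresponding subcubes independently with probability $1/2$.

The walk starts in a given subcube with probability $2^{-d}$, and enters it at a given step with probability $2^{-d}d/n$. A walk of at most $n2^d/(4d)$ steps therefore visits it with probability at most $1/2$. If it is not visited, the hypothesis is independent of its label. So in expectation the hypothesis is wrong on at least a quarter of the union of the $s$ subcubes.

This union has measure at least $16\epsilon$. A successful learner would thus be wrong on at most a $\frac1{16}+\frac1{10}<\frac14$ fraction of it in expectation. Hence the walk must be longer than $n2^d/(4d)=\Omega\big(ns/(\epsilon\log(s/\epsilon))\big)$. $\square$
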